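# Sharp Guarantees of Objective Dynamics in Single-Population Coevolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A coevolutionary algorithm ranks individuals by their results against one another, so it need not behave like any evolutionary algorithm (EA) with a fixed objective. Luke and Wiegand proved that it does when its subjective ranking agrees with an objective one. We replace this sufficient condition by a necessary and sufficient one, for a single population, finite or infinite, with complete mixing and any rank-based selection method that favors better ranks. The condition involves four genotypes at a time and two parameters of the selection method.

We then drop complete mixing, for constant-sum games with deterministic payoffs and an existentially objective ranking. If each member of an infinite population meets $k$ independent opponents, selection lies between that of two EAs on the same objective, and the weaker EA does not depend on the payoffs. This lower bound is best possible for truncation selection. For every method it gives the exact worst-case growth rate of a rare elite and the correct order, $1/k$, of the worst-case gain.

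## 1 INTRODUCTION

An evolutionary algorithm (EA) is given a function to optimize. A coevolutionary algorithm (CEA) is given only a game, and the fitness of an individual depends on whom it meets. Sometimes the CEA nevertheless moves exactly as an EA would on some fixed objective. That objective is then a justified measure of progress, and what is known about the EA carries over.

Luke and Wiegand (2003) studied this question for one population with rank-based selection and complete mixing, in which everyone plays everyone. Their Theorem 3 says that the two algorithms have the same dynamics if subjective and objective fitness are rank equivalent. It is enough that the rankings agree on the genotypes present, a property they call existential objectivity. They gave necessary conditions for this property (their Theorem 4) and sufficient ones (their Theorem 5), and left the exact conditions open. They also asked what can be said under partial mixing.

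There are two reasons to want a stronger theorem. First, a selection method may ignore much of the ranking, so rank equivalence can be more than is needed. We find the exact condition for equal dynamics under each method, and the characterization of existential objectivity follows as a special case. Second, practical algorithms sample their opponents. For constant-sum, existentially objective games we determine how much of the EA's selection is certain to survive sampling, whatever the payoffs. The answer is exact for truncation selection, asymptotically exact for binary tournaments, and correct up to a method-dependent constant in general.

We first review earlier work and fix the model. An example then shows that rank equivalence is unnecessary, and leads to the characterization. The last part of the paper treats partial mixing. Throughout, there is one population and payoffs are deterministic.

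## 2 EARLIER GUARANTEES OF PROGRESS

Guarantees for coevolution are of several kinds. One adds a memory to the algorithm and shows that the reported solution improves, as in the archive of de Jong (2004) and the monotonic solution concepts of Ficici (2005). Another identifies the dynamics of the unmodified algorithm with those of an EA. This is the approach of Luke and Wiegand, whose work is the closest to ours. Ficici, Melnik and Pollack (2005) showed that the selection method can change coevolutionary dynamics substantially, so an exact criterion should be expected to involve it.

For constant-sum games, Luke and Wiegand's monotonicity is a form of strong stochastic transitivity. Its relation to an ordering of the rows of the matrix is classical (Tversky and Russo, 1969; see also the appendix of Aldous and Kolesnik, 2018), and we claim no novelty for that special case.

Sampled opponents have been examined experimentally by Watson and Pollack (2001). In evolutionary game theory, Traulsen, Nowak and Pacheco (2007) found that randomness in payoff evaluation weakens selection, and Hauert and Miękisz (2018) studied the sampling of interaction partners. Loginov (2019) analyzed a continuous-time counterpart of binary tournaments with one opponent each, and proved that dominated strategies are eliminated. We know of no earlier bound on rank-based selection that is sharp in the worst case over the payoffs.

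Our description of selection by its effect on cumulative proportions is standard (Blickle and Thiele, 1996). The passage from one generation to a whole run uses the known method of monotone operators (Daley, 1968; Eremeev, 2015).

## 3 THE COEVOLUTIONARY MODEL

Genotypes form a finite or countable set, and $A_{ij}$ is the real payoff to $i$ against $j$. A population $x$ is a finitely supported probability vector, $x(U)$ is its mass on a set $U$, and $e_i$ is the population consisting only of $i$. The infinite-population model admits every such $x$. Under complete mixing, which includes self-play, the CEA uses the utilities $u=Ax$. An EA uses a fixed real vector $f$.

Selection lines the individuals up along $[0,1]$, best score first, with ties broken uniformly at random. Position $s$ receives weight $w(s)$. A *selection method* is a bounded, nonnegative, nonincreasing and nonconstant function $w$ on $[0,1)$ with integral 1. We take it to be right-continuous and also refer to it by

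$$W(q)=\int_0^q w(s)\,ds .$$

Put $w_1=w(1-)$ and let $\mu=-dw$, a finite nonzero measure on $(0,1)$ with total mass $|\mu|$. Then $w(s)=w_1+\mu((s,1))$.

For a score vector $v$, let $T_\theta(v,x)_i$ be the mass of genotype $i$ in positions $[0,\theta)$. This is continuous in $\theta$. The selected population is

$$S(v,x)=w_1x+\int T_\theta(v,x)\,d\mu(\theta). \tag{1}$$

Let $\Theta$ be the support of $\mu$ in $(0,1)$, and put

$$\alpha=\inf\Theta,\qquad \beta=\sup\Theta .$$

Truncation to the best fraction $\theta$ has $\alpha=\beta=\theta$. Tournaments of size $t\ge2$ have $w(s)=t(1-s)^{t-1}$, so $\alpha=0$ and $\beta=1$.

In a population of size $N$, the entries of $x$ are multiples of $1/N$. Rank $r$ is selected with probability $p_r$, where $p_1\ge\dots\ge p_N$ are not all equal. Thus $w=Np_r$ on $[(r-1)/N,r/N)$ and $\Theta=\{r/N:p_r>p_{r+1}\}$. Parents are drawn independently from $S(v,x)$.

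## 4 PRELIMINARIES

We distinguish agreement of dynamics from agreement of rankings.

**Definition 1** *The CEA is **dynamically equivalent** to the EA on $f$ if $S(Ax,x)=S(f,x)$ for every admissible population $x$.*

This says that the two algorithms agree whichever variation operator they share.

Letting the EA use a different selection method $W'$ would add no cases. If $f$ is constant, its method is irrelevant. Otherwise take $f_i>f_j$ and $x=qe_i+(1-q)e_j$ with $0<q<1$. The EA gives $i$ the share $W'(q)>q$. The CEA gives it $W(q)$, $q$ or $1-W(1-q)$, and only the first exceeds $q$. Hence $W'=W$.

**Definition 2** *$A$ is **existentially objective** with ranking $f$ if $\operatorname{sgn}(u_i-u_j)=\operatorname{sgn}(f_i-f_j)$ in every infinite population containing $i$ and $j$.*

**Definition 3** *A pair $(i,j)$ with $f_i\ge f_j$ **straddles** $\theta$ in $x$ if $x_i,x_j>0$ and*

$$x\{f>f_i\}<\theta,\qquad x\{f<f_j\}<1-\theta .$$

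The next lemma shows that only straddling pairs matter. In particular, errors at different truncation levels cannot cancel in (1).

**Lemma 1** *For a population $x$ and score vectors $u,f$, the following are equivalent.*

*(a) $S(u,x)=S(f,x)$.*

*(b) $T_\theta(u,x)=T_\theta(f,x)$ for every $\theta\in\Theta$.*

*(c) $\operatorname{sgn}(u_i-u_j)=\operatorname{sgn}(f_i-f_j)$ for every pair that straddles some $\theta\in\Theta$.*

**Proof** Equation (1) shows that (b) implies (a). For the converse, consider the polytope $\{y:0\le y\le x,\ \sum_i y_i=\theta\}$, and let $F_v$ be the face on which $v\cdot y$ is largest. Its points are obtained from $T_\theta(v,x)$ by redistributing mass within the tied class that $\theta$ cuts, if there is one. The point $T_\theta(v,x)$ takes the same proper fraction of every member of that class. It therefore lies in the relative interior of $F_v$ and is determined by $F_v$.

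If (a) holds, then

$$\int f\cdot\bigl(T_\theta(f,x)-T_\theta(u,x)\bigr)\,d\mu(\theta)=0 .$$

The integrand is continuous and nonnegative, so it vanishes on $\Theta$. For $\theta\in\Theta$, the face $F_f$ thus contains a relative interior point of $F_u$, and so contains $F_u$. Exchanging $u$ and $f$ gives $F_u=F_f$, which proves (b).

Now fix $\theta$ and put $\rho_i=T_\theta(f,x)_i/x_i$ on the support of $x$. Straddling means that $\rho_i>0$ and $\rho_j<1$. Assume (b). If a straddling pair has $f_i=f_j$, both fractions are proper, so $u_i=u_j$. If it has $f_i>f_j$, at most one fraction is proper, so $\rho_i>\rho_j$ and $u_i>u_j$.

Conversely, (c) says that $u$ puts the genotypes with $\rho=1$ strictly above all others, puts those with $\rho=0$ strictly below all others, and ties the rest. This gives (b). ∎

## 5 RANK EQUIVALENCE IS UNNECESSARY

To show that transitivity does not imply rank equivalence, Luke and Wiegand use the matrix

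$$A=\begin{bmatrix}0&6&3\\-6&0&18\\-3&-18&0\end{bmatrix}.$$

Here $u_1-u_2=6-21x_3$, $u_2-u_3=18-21x_1$, and $u_1>u_3$ always. The ranking changes with the population.

However, take $f_1>f_2>f_3$ and any selection method with $5/7\le\alpha\le\beta\le6/7$. The pair $(1,2)$ straddles a point of $\Theta$ only if $x_3<2/7$, and then $u_1>u_2$. The pair $(2,3)$ does so only if $x_1<6/7$, and then $u_2>u_3$. By Lemma 1, the CEA is dynamically equivalent to the EA on $f$.

Such examples exist at every truncation level $\theta$. The theorem below applies to the zero-sum game with $A_{12}=1-\theta$, $A_{23}=\theta$ and $0<A_{13}<\min(\theta,1-\theta)$, whose ranking also changes with the population.

## 6 CHARACTERIZING DYNAMICAL EQUIVALENCE

When a pair $i,j$ is under discussion, we write $D_a=A_{ia}-A_{ja}$, so that $u_i-u_j=D\cdot x$. The matrix $A$ is arbitrary.

**Theorem 1** *With an infinite population and complete mixing, the CEA is dynamically equivalent to the EA on $f$ if and only if every pair $i,j$ satisfies the following.*

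*(i) If $f_i=f_j$, then $D=0$.*

*(ii) If $f_i>f_j$, then $D_i+D_j>0$ and*

$$\theta D_a+(1-\theta)D_b\ge0\quad\text{for }\theta\in\{\alpha,\beta\}\text{ and all }a,b\text{ with }f_a\ge f_j,\ f_b\le f_i. \tag{2}$$

**Proof** We begin with necessity. Fix $\theta\in\Theta$ and genotypes with $f_i\ge f_j$, $f_a\ge f_j$ and $f_b\le f_i$. For $0<\varepsilon\le1$, the pair $(i,j)$ straddles $\theta$ in

$$x=\tfrac\varepsilon2(e_i+e_j)+(1-\varepsilon)\bigl(\theta e_a+(1-\theta)e_b\bigr).$$

By Lemma 1, the number

$$\tfrac\varepsilon2(D_i+D_j)+(1-\varepsilon)\bigl(\theta D_a+(1-\theta)D_b\bigr)$$

has the sign of $f_i-f_j$.

If $f_i>f_j$, then $\varepsilon=1$ gives $D_i+D_j>0$. Letting $\varepsilon\to0$ gives the inequality in (2) on $\Theta$, and hence at $\alpha$ and $\beta$. If $f_i=f_j$, we obtain $\theta D_a+(1-\theta)D_b=0$. Taking $a=b=i$ gives $D_i=0$. Taking just one of $a,b$ equal to $i$ then shows that every entry of $D$ vanishes.

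For sufficiency we check Lemma 1(c). Tied pairs are covered by (i). Suppose that $f_i>f_j$ and that $(i,j)$ straddles $\theta\in\Theta$ in $x$. The inequality in (2) is affine in $\theta$, so it holds at this $\theta$. For small $\varepsilon>0$ we can write

$$x=\tfrac\varepsilon2(e_i+e_j)+(1-\varepsilon)x',$$

where the pair still straddles $\theta$ in the population $x'$. Split $x'=\theta y+(1-\theta)z$ with $\theta y=T_\theta(f,x')$. By straddling, $y$ is supported on $\{f\ge f_j\}$ and $z$ on $\{f\le f_i\}$. Therefore

$$D\cdot x'=\sum_{a,b}y_az_b\bigl(\theta D_a+(1-\theta)D_b\bigr)\ge0 ,$$

and $D\cdot x\ge\varepsilon(D_i+D_j)/2>0$. ∎

The case of tournament selection closes the gap between Theorems 4 and 5 of Luke and Wiegand.

**Corollary 1** *$A$ is existentially objective with ranking $f$ if and only if $f_i=f_j$ implies $D=0$, and $f_i>f_j$ implies both $D\ge0$ and $D_i+D_j>0$. For infinite populations and any method with $\alpha=0$ and $\beta=1$, these conditions also characterize dynamical equivalence.*

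**Proof** The conditions give $D\cdot x$ the correct sign whenever $x_i,x_j>0$, so they imply existential objectivity. That in turn implies dynamical equivalence for every method. When $\alpha=0$ and $\beta=1$, Theorem 1 returns the conditions, because every genotype $a$ satisfies $f_a\ge f_j$ or $f_a\le f_i$. ∎

### 6.1 FINITE POPULATIONS

In a finite population the two genotypes being compared cannot be arbitrarily rare, and the condition changes accordingly.

**Theorem 2** *With population size $N\ge2$ and complete mixing, the CEA is dynamically equivalent to the EA on $f$ if and only if*

$$\operatorname{sgn}\bigl(D_i+D_j+(r-1)D_a+(N-r-1)D_b\bigr)=\operatorname{sgn}(f_i-f_j) \tag{3}$$

*for $r\in\{N\alpha,N\beta\}$, all $i\ne j$ with $f_i\ge f_j$, and all $a,b$ with $f_a\ge f_j$ and $f_b\le f_i$.*

**Proof** Form a population from $i$, $j$, $r-1$ copies of $a$ and $N-r-1$ copies of $b$. The pair $(i,j)$ straddles $r/N$, and the sum in (3) is $N(u_i-u_j)$. Lemma 1 gives necessity.

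Conversely, the sum is affine in $r$, so (3) holds whenever $r/N\in\Theta$. Suppose that $(i,j)$ straddles such a point. Remove one copy each of $i$ and $j$, and sort the rest by $f$. By straddling, the best $r-1$ have $f\ge f_j$ and the other $N-r-1$ have $f\le f_i$. Average the sum in (3) over $a$ in the first group and $b$ in the second, using $i$ in place of an empty group. The average is $N(u_i-u_j)$, which therefore has the correct sign. ∎

The objective does not have to be known in advance.

**Corollary 2** *In either model, the CEA is dynamically equivalent to some EA if and only if this is true of its restriction to every set of at most four genotypes. In general, four cannot be replaced by three.*

**Proof** Both theorems force

$$\operatorname{sgn}(f_i-f_j)=\operatorname{sgn}(A_{ii}+A_{ij}-A_{ji}-A_{jj}).$$

For Theorem 2, add the cases $a=b=i$ and $a=b=j$. The orders on the small sets are therefore consistent. They define a total preorder, which on a countable set is represented by a real $f$. Every remaining condition involves at most four genotypes. The converse follows by restriction.

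For the last claim, take an infinite population with truncation at $1/2$. Let $A$ be zero-sum on $\{1,2,3,4\}$, with $A_{12}=3$ and $A_{ij}=2$ for all other $i<j$. Condition (2) fails for $(i,j,a,b)=(2,3,1,4)$. Within a triple, the only difference vector with $i<j$ that has a negative entry is $(-1,2,2)$, for the lower two genotypes, and it satisfies (2). ∎

## 7 BEYOND COMPLETE MIXING

We now let each individual draw its own $k\ge1$ opponents, independently from $x$. Its score is the sum of its $k$ payoffs, and selection acts on these realized scores. The population is infinite unless stated otherwise. Write $T_\theta(U)$ for the mass of $U$ among the best $\theta$, and $S_k(x)$ for the selected population. As in (1),

$$S_k(x)(U)=w_1x(U)+\int T_\theta(U)\,d\mu(\theta). \tag{4}$$

We consider constant-sum games, which become zero-sum when a constant is subtracted.

**Definition 4** *A game is **ordered** by $f$ if $A_{ij}=-A_{ji}$, $\operatorname{sgn}A_{ij}=\operatorname{sgn}(f_i-f_j)$, and $f_i\ge f_j$ implies $A_{ia}\ge A_{ja}$ for all $a$. A set $U$ is an **upper set** if $j\in U$ and $f_i\ge f_j$ imply $i\in U$.*

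By Corollary 1, the ordered games are exactly the existentially objective zero-sum games. The *mirror* of an ordered game replaces $A,f$ by $-A,-f$. It is again ordered, and its upper sets are the complements of the original ones.

The diagonal must obey the constant sum, so Luke and Wiegand's "constant sum plus" relaxation is not available here. The matrix with rows $(-1,2)$ and $(-2,1)$ is of that type and has a strictly dominant row. With $k=1$, equal proportions and truncation at $1/2$, the survivors are exactly those who meet genotype 2, and selection achieves nothing.

An EA with method $W$ raises the mass of an upper set from $q$ to $W(q)$. The corresponding guarantee for the CEA is the following.

**Definition 5** *For $0<q<1$, let $\Phi_k(q)$ be the infimum of $S_k(x)(U)$ over all ordered games, populations $x$, and upper sets $U$ with $x(U)=q$.*

Our bound is built from the minimum $M$ of $k$ independent uniform variables on $[0,1]$. Put

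$$\lambda(s)=E[(1-M)\,1_{M\le s}]=\frac{k}{k+1}\bigl(1-(1-s)^{k+1}\bigr).$$

Define $c^+_\theta$ for $\theta\ge\frac1{k+1}$, and $c^-_\theta$ for $\theta\le\frac k{k+1}$, by

$$c_\theta^+=\begin{cases}M&\text{if }\lambda(M)\le1-\theta,\\1&\text{otherwise,}\end{cases}\qquad c_\theta^-=\begin{cases}1-M&\text{if }\lambda(M)\le\theta,\\0&\text{otherwise.}\end{cases}$$

For every $\theta$ at least one is defined. Each has mean $\theta$, and $c^-_\theta=1-c^+_{1-\theta}$. Taking the minimum over those that are defined, set

$$L_\theta(q)=\min_\pm E\min(q,c^\pm_\theta),\qquad W_k(q)=w_1q+\int L_\theta(q)\,d\mu(\theta).$$

Each $L_\theta$ is concave, nondecreasing and 1-Lipschitz, with $L_\theta(0)=0$ and $L_\theta(1)=\theta$. Together with Theorem 3(d) below, this shows that $W_k$ is itself a selection method.

In the proofs, we lay the genotypes along $[0,1]$ as intervals of lengths $x_i$, in decreasing order of $f$. A random individual is then a uniform *label* in $[0,1]$, and an upper set of mass $q$ is $[0,q)$. A *class* is the interval occupied by one value of $f$. The point $q$ is not interior to any class.

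**Lemma 2** *In every ordered game, an upper set $U$ of mass $q$ satisfies $T_\theta(U)\ge L_\theta(q)$.*

**Proof** Assume $0<q<1$. There are a threshold $\tau$ and a probability $\rho$ such that an individual survives truncation when its score exceeds $\tau$, or equals $\tau$ and an independent coin of bias $\rho$ succeeds. Given the coin and the opponents' labels, the score is nonincreasing in the individual's own label. The surviving labels thus form an interval $[0,c)$, and

$$Ec=\theta,\qquad T_\theta(U)=E\min(q,c). \tag{5}$$

Let $M$ and $M'$ be the smallest and largest labels of the opponents. We first show that we may assume either $c\ge M$ almost surely or $c\le M'$ almost surely.

A label at most $M$ has nonnegative score, and a label at least $M'$ has nonpositive score. Hence $\tau<0$ gives $c\ge M$, and $\tau>0$ gives $c\le M'$. Both score inequalities are strict unless all the opponents lie in one class. So if $\tau=0$, then $M\le c\le M'$ outside those events.

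Suppose $\tau=0$, and condition on all opponents lying in a class $[\ell,\ell+h)$. Then $c$ is one of its endpoints, and the conditional means of $c$, $M$ and $M'$ are

$$\ell+\rho h,\qquad \ell+\frac h{k+1},\qquad \ell+\frac{kh}{k+1}.$$

If $\rho\ge1/(k+1)$, replace $c$ on each such event by the convex combination of $M$ and $\ell+h$ with the same conditional mean. Otherwise use a convex combination of $\ell$ and $M'$. Since $\min(q,\cdot)$ is affine on $[\ell,\ell+h]$, equations (5) are preserved. This establishes the reduction.

Suppose now that $c\ge M$. Then $\theta\ge EM=1/(k+1)$, so $c^+=c_\theta^+$ is defined. Let

$$g(s)=\frac{(q-s)_+}{1-s},\qquad g(1)=0 .$$

This function is nonincreasing. By convexity on $[M,1]$,

$$(q-c)_+\le g(M)(1-c),$$

with equality when $c$ is replaced by $c^+$. Choose $s_0$ with $\lambda(s_0)=1-\theta$. As in the Neyman–Pearson exchange argument,

$$\bigl(g(M)-g(s_0)\bigr)(c-c^+)\ge0,$$

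because both factors are nonnegative when $M\le s_0$ and nonpositive otherwise. Since $Ec=Ec^+$, it follows that

$$E(q-c)_+\le E[g(M)(1-c)]\le E[g(M)(1-c^+)]=E(q-c^+)_+ .$$

Thus $E\min(q,c)\ge E\min(q,c^+_\theta)$.

If instead $c\le M'$, then $1-c\ge1-M'$, and $1-M'$ is distributed as $M$. Apply the preceding argument to $1-c$, $1-q$ and $1-\theta$. The identity

$$\min(q,c)=q+c-1+\min(1-q,1-c) \tag{6}$$

then gives $E\min(q,c)\ge E\min(q,c^-_\theta)$. ∎

The worst cases occur among the games $A_{ij}=f_i-f_j$, which are fully objective under complete mixing.

**Lemma 3** *Fix $k$ and $0<q<1$. There is a sequence of games $A_{ij}=f_i-f_j$, with populations and upper sets of mass $q$, along which $T_\theta(U)\to E\min(q,c^+_\theta)$ for all $\theta\ge1/(k+1)$. There is another along which $T_\theta(U)\to E\min(q,c^-_\theta)$ for all $\theta\le k/(k+1)$.*

**Proof** Take finite partitions of $[0,1]$ into intervals, with $q$ an endpoint and with mesh tending to zero. Give the $i$th interval the value $f_i=(2k+2)^{-i}$.

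Suppose an individual and its opponents have distinct genotypes, and let $i$ be the smallest index among them. If $i$ belongs to the individual, its score lies in $[\tfrac34kf_i,kf_i]$. If $i$ belongs to an opponent, the score lies in $(-\tfrac32f_i,-\tfrac12f_i)$. These ranges are pairwise disjoint.

For an individual with label $y$ whose opponents have smallest label $M$, define

$$Z=\begin{cases}1-y&\text{if }y<M,\\M-1&\text{otherwise.}\end{cases}$$

Two independent evaluations are ordered in the same way by their scores and by $Z$ whenever their $2k+2$ labels fall in distinct intervals. This has probability tending to 1. Since $Z$ has no atoms, an individual's position in the line-up converges in probability to its position under $Z$, which is uniformly distributed. Hence $T_\theta(U)$ converges to its value under $Z$.

Now $P(y\ge M,\ M\le s)=\lambda(s)$. For $\theta\ge1/(k+1)$, truncation by $Z$ therefore removes exactly the individuals with $y\ge M$ and $\lambda(M)\le1-\theta$. The survivors are those with $y<c^+_\theta$, which proves the first claim.

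For the second, build this sequence for $1-q$, pass to the mirror games, and use (6). ∎

**Theorem 3** *Fix a selection method and $k\ge1$. For an infinite population with $k$ independent opponents per individual, the following hold.*

*(a) In every ordered game, every upper set of mass $q$ satisfies*

$$W_k(q)\le S_k(x)(U)\le W(q).$$

*(b) For truncation selection, $\Phi_k(q)=W_k(q)$ for all $0<q<1$.*

*(c) For every method, the worst-case growth rate of a rare upper set is*

$$\lim_{q\to0}\frac{\Phi_k(q)}q=\lim_{q\to0}\frac{W_k(q)}q=\sigma_k,\qquad\text{where }\sigma_k=E\,w(\lambda(M)).$$

*Moreover, $\Phi_k(q)\le\sigma_kq$ for all $0<q<1$.*

*(d) With $\kappa=\frac12\int\min(\theta,1-\theta)^2\,d\mu(\theta)>0$,*

$$\frac{\kappa}{k}\min(q,1-q)\le W_k(q)-q\le\Phi_k(q)-q\le\frac{|\mu|}{k+1}\min(q,1-q).$$

**Proof** Part (a) follows from (4), Lemma 2 and the trivial bound $T_\theta(U)\le\min(q,\theta)$. In particular $W_k\le\Phi_k$. For truncation, $\mu$ has a single atom, and Lemma 3 gives (b). Below, limits pass through the integral in (4) by bounded convergence.

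For (c), note that $E\min(q,c)/q\to P(c>0)$ as $q\to0$. This probability is 1 for $c_\theta^+$ and $P(\lambda(M)<\theta)$ for $c_\theta^-$. The latter expression equals 1 when $c^-_\theta$ is undefined. Hence

$$\frac{W_k(q)}q\to w_1+\int P(\lambda(M)<\theta)\,d\mu(\theta)=\sigma_k .$$

Along the second sequence of Lemma 3, $\limsup T_\theta(U)\le qP(\lambda(M)<\theta)$ for every $\theta$. Thus $\Phi_k(q)\le\sigma_kq$, and (c) follows.

For (d), put

$$\psi(c)=\min(q,c)-qc=\min\bigl(q(1-c),(1-q)c\bigr).$$

Then $\psi(c)\ge\min(q,1-q)\,c(1-c)$. Since $\lambda(s)\le ks$, taking $\lambda(s_0)=\theta$ gives

$$E[c^-_\theta(1-c^-_\theta)]=\int_0^{s_0}s\,\lambda'(s)\,ds\ge\frac1k\int_0^{s_0}\lambda(s)\lambda'(s)\,ds=\frac{\theta^2}{2k}.$$

The corresponding bound for $c^+_\theta$ is $(1-\theta)^2/(2k)$. As $W_k(q)-q=\int(L_\theta(q)-q\theta)\,d\mu$, the lower bound follows.

For the upper bound, use the second sequence of Lemma 3. If $\theta\le k/(k+1)$, then

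$$T_\theta(U)-q\theta\to E\psi(c^-_\theta)\le q\,EM=\frac q{k+1}.$$

For larger $\theta$, we have $T_\theta(U)-q\theta\le q(1-\theta)\le q/(k+1)$. The first sequence gives $(1-q)/(k+1)$ in the same way. Integrating against $\mu$ completes the proof. ∎

The guaranteed gain thus tends to zero as the number of independent opponents grows. For a fixed game and population, the law of large numbers still recovers complete mixing. That convergence is not uniform over games: when payoffs span many scales, one exceptional opponent can decide the whole score.

### 7.1 A PRACTICAL EXAMPLE: BINARY TOURNAMENTS

For binary tournaments, $w(s)=2(1-s)$ and $E\lambda(M)=k/(2k+1)$. Therefore

$$\sigma_k=1+\frac1{2k+1}.$$

Theorem 3 treats each truncation level separately, which loses a constant factor when $q$ is not small. A direct argument recovers it.

**Theorem 4** *For binary tournament selection, all $k\ge1$ and all $0<q<1$,*

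$$\Bigl(1-\frac1{\sqrt{2k+2}}\Bigr)\frac{\min(q,1-q)}{2k+1}\le\Phi_k(q)-q\le\frac{\min(q,1-q)}{2k+1}.$$

**Proof** One tournament involves $m=2k+2$ independent individuals. Draw them first and number them $1,\dots,m$ in order of their labels. In this proof, subscripts refer to these individuals. The first $\nu$ lie in $U$, where $\nu$ is binomial with parameters $m,q$.

Now choose the two contestants uniformly, and split the others uniformly into their two sets of $k$ opponents. For contestants $i<j$, let $\delta_{ij}$ be the expected sign of $i$'s score minus $j$'s score, over the random split. Then

$$S_k(x)(U)-q=\frac1{m(m-1)}\,E\sum_{i\le\nu<j}\delta_{ij}. \tag{7}$$

The right side is unchanged on passing to the mirror game and the complement of $U$. Hence $\Phi_k(q)-q$ is symmetric about $1/2$, and the upper bound follows from Theorem 3(c).

For the lower bound we show that every sample satisfies

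$$\sum_{i\le\nu<j}\delta_{ij}\ge\min(\nu,m-\nu). \tag{8}$$

By mirroring, assume $1\le\nu\le k+1$. Note that $f_\nu>f_{\nu+1}$. Every $\delta_{ij}$ is nonnegative: the score differences for a split and for the exchanged split have a nonnegative sum, and therefore so do their signs.

If $f_i=f_1$ and $f_j=f_m$, then $i$ scores at least 0 and $j$ at most 0. Both scores can vanish only if the sample consists of two classes with $k+1$ members each. In that exceptional case only one split gives a tie. Every term of (8) is then at least $1/2$, and the sum is at least $(k+1)^2/2\ge k+1$. Outside that case, all such pairs have $\delta_{ij}=1$. In particular $\delta_{1m}=1$.

It now suffices to show, outside the exceptional case, that

$$\delta_{1j}+\delta_{im}\ge1\qquad\text{for }2\le i\le\nu,\quad j=i+m-\nu-1 .$$

These are distinct terms of (8), since $\nu<j<m$. Also $j-i\ge k$. Put $Y=A_{1i}$ and $X=A_{jm}$, both nonnegative.

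In the contest between 1 and $j$, at least $k-i+2\ge1$ of the opponents of 1 have index at least $i$. So 1 scores at least $(k-i+2)Y$. Individual $j$ gains only from later indices, and scores at most $(m-j)X\le(k-i+2)X$.

In the contest between $i$ and $m$, individual $i$ scores at least $-(i-1)Y$. At least $j-k-1\ge i-1$ of the opponents of $m$ have index at most $j$, so $m$ scores at most $-(i-1)X$.

There are four cases.

1. If $Y>X$, then $\delta_{1j}=1$.
2. If $X>Y$, then $\delta_{im}=1$.
3. If $X=Y=0$, then $f_j=f_m$, and $\delta_{1j}=1$ as shown above.
4. If $X=Y>0$, the better contestant loses neither contest. It wins the first whenever $m$ is an opponent of 1, and the second whenever 1 is an opponent of $m$. Each event has probability $1/2$, so both terms are at least $1/2$.

This proves (8).

Finally, let $q\le1/2$ and write $\min(\nu,m-\nu)=\nu-(2\nu-m)_+$. As a function of $q$, the mean $E(2\nu-m)_+$ is the Bernstein polynomial of a convex function, so it is convex. It vanishes at $q=0$. At $q=1/2$ it equals $\frac12E|2\nu-m|\le\frac12\sqrt m$. Hence

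$$E\min(\nu,m-\nu)\ge q(m-\sqrt m),$$

and (7) gives the lower bound. ∎

### 7.2 COMPARISON WITH TRADITIONAL EAS OVER A RUN

Call a mutation operator *monotone* if, for each upper set $U$, the probability that $i$ mutates into $U$ is a nondecreasing function of $f_i$. For such operators the one-step bounds persist.

**Theorem 5** *Take an ordered game on finitely many genotypes and a monotone mutation operator. Let each generation consist of selection followed by mutation. From a common initial population, let $x^n$ be the run of the CEA with $k$ independent opponents, and let $y^n$ and $z^n$ be the runs of the EAs on $f$ with methods $W_k$ and $W$. For infinite populations,*

$$y^n(U)\le x^n(U)\le z^n(U)\qquad\text{for all }n\text{ and all upper sets }U .$$

*The same holds almost surely, under a coupling, for populations of size $N$ with tournament selection. Here each offspring comes from an independent tournament, whose contestants and opponents are drawn afresh with replacement. The lower EA selects rank $r$ with probability $W_k(r/N)-W_k((r-1)/N)$.*

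**Proof** Suppose the inequalities hold at time $n$. By Theorem 3(a) and the monotonicity of $W_k$ and $W$,

$$W_k(y^n(U))\le S_k(x^n)(U)\le W(z^n(U)).$$

So they hold after selection. The probability of mutating into $U$ is a nonnegative combination of indicators of upper sets, so they also hold after mutation.

In the finite case, the contestants of a tournament and their scores are independent and identically distributed given $x^n$. The winner therefore has law exactly $S_k(x^n)$, and the three offspring laws are ordered as above. Generate each of the $N$ triples of offspring from one uniform variable by inverting the three distribution functions of $f$. The offspring in every triple are then ordered by $f$. ∎

In the finite case, the number of generations the CEA needs to find a maximizer of $f$ is consequently stochastically bounded by the corresponding numbers for the two EAs. Neither bound involves the sizes of the payoffs.

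### 7.3 SHARING THE OPPONENTS

The weak worst-case guarantee comes from comparing scores earned against different opponents. If the opponents are shared, selection approaches that of the EA uniformly over ordered games.

**Theorem 6** *In an ordered game, let every individual play the same $k$ opponents, drawn independently from $x$, and let $v$ be the resulting score vector. Every upper set of mass $q$ satisfies*

$$0\le W(q)-E\,S(v,x)(U)\le\frac{|\mu|}{2(k+1)} .$$

*If $w$ is Lipschitz with constant $C$, the difference is also at most $C/(2(k+1)(k+2))$.*

**Proof** Scores are nonincreasing in the label. Let $\ell$ and $\ell'$ be the nearest opponent labels to the left and right of $q$, or 0 and 1 respectively if there are none.

A label below $\ell$ earns at least 0 against the opponent at $\ell$, while every label outside $U$ loses to that opponent. So the former strictly outscores the latter. Likewise, every label in $U$ strictly outscores every label above $\ell'$. Any block of tied scores that crosses $q$ is therefore contained in $[\ell,\ell']$.

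If there is no such block, $S(v,x)(U)=W(q)$. Otherwise it is the value at $q$ of the chord of $W$ over the block. By concavity, the loss is nonnegative and at most the gap at $q$ between $W$ and its chord over $[\ell,\ell']$.

For the function $\min(\cdot,\theta)$ this gap is at most $\min(q-\ell,\ell'-q)$, whose mean is at most

$$\int_0^{1/2}(1-2s)^k\,ds=\frac1{2(k+1)} .$$

Integrating against $\mu$ gives the first bound. If $w$ is $C$-Lipschitz, the gap is at most $\frac C2(q-\ell)(\ell'-q)$, and

$$E[(q-\ell)(\ell'-q)]\le\iint_{s,s'\ge0}(1-s-s')_+^k\,ds\,ds'=\frac1{(k+1)(k+2)} .$$

This gives the second. ∎

## 8 CONCLUSIONS AND FUTURE WORK

For one population under complete mixing, we have characterized the games in which a rank-based CEA has the dynamics of an EA. With an infinite population and tournament selection, these are exactly the existentially objective games. With truncation selection the class is strictly larger.

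Under partial mixing, the objective of an ordered game still governs selection. With $k$ independent opponents the worst-case gain is of order $1/k$. With $k$ shared opponents, the expected loss relative to the EA is at most of that order.

Three questions remain. We have determined $\Phi_k$ exactly for truncation, but for other methods only its initial slope and its order, together with its asymptotic value for binary tournaments. What is it in general? How do the bounds change when the outcome of each contest is itself random? And what guarantee is possible when the opponents come from a second population, whose strength may drift away from that of the first?

## References

Aldous, D. J. and B. Kolesnik (2018). To stay discovered: On tournament mean score sequences and the Bradley–Terry model. arXiv:1811.06662.

Blickle, T. and L. Thiele (1996). A comparison of selection schemes used in evolutionary algorithms. *Evolutionary Computation 4*(4), 361–394.

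Daley, D. J. (1968). Stochastically monotone Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 10*, 305–317.

de Jong, E. D. (2004). The incremental Pareto-coevolution archive. In *Proceedings of GECCO 2004*. Springer.

Eremeev, A. V. (2015). On proportions of fit individuals in population of evolutionary algorithm with tournament selection. arXiv:1507.08007.

Ficici, S. G. (2005). Monotonic solution concepts in coevolution. In *Proceedings of GECCO 2005*, pp. 499–506. ACM.

Ficici, S. G., O. Melnik, and J. B. Pollack (2005). A game-theoretic and dynamical-systems analysis of selection methods in coevolution. *IEEE Transactions on Evolutionary Computation 9*(6), 580–602.

Hauert, C. and J. Miękisz (2018). Effects of sampling interaction partners and competitors in evolutionary games. *Physical Review E 98*, 052301.

Loginov, G. (2019). Ordinal imitative dynamics. arXiv:1907.04272.

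Luke, S. and R. P. Wiegand (2003). Guaranteeing coevolutionary objective measures. In *Foundations of Genetic Algorithms 7*. Morgan Kaufmann. Theorem numbers above follow the preliminary version.

Traulsen, A., M. A. Nowak, and J. M. Pacheco (2007). Stochastic payoff evaluation increases the temperature of selection. *Journal of Theoretical Biology 244*(2), 349–356.

Tversky, A. and J. E. Russo (1969). Substitutability and similarity in binary choices. *Journal of Mathematical Psychology 6*, 1–12.

Watson, R. and J. Pollack (2001). Coevolutionary dynamics in a minimal substrate. In *Proceedings of GECCO 2001*, pp. 702–709. Morgan Kaufmann.
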